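# Mode Energies under Changing Observation Quality: Arbitrary Regime Laws and Three Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

For which families of regimes do mode energies preserve the regime posterior at every measurement quality? Hamzi and Owhadi answered this for Gaussian regimes in Gaussian noise whose variances fill an open set. We answer it for arbitrary regime laws, with no density or moment assumption. Energies are sufficient precisely when each law is the product of a sign-invariant factor and a factor shared by all regimes. The criterion also holds for a class of non-Gaussian noises, and a countable grid of noise levels can replace the open set. For Gaussian regimes we characterize every set of noise levels that can replace it. In each dimension at least two, the smallest such sets have exactly three elements. Finally, under freely varying correlated Gaussian noise, we classify all fixed sufficient statistics. Unless the regime laws coincide, such a statistic must determine the whole observation, up to at most one point reflection.

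## 1. Introduction

Kernel Mode Decomposition (KMD) represents a signal through signed mode coordinates [12]. A classifier may receive these coordinates or only their squares, the mode energies. Whether the signs matter depends on both the regime laws and the observation noise.

Hamzi and Owhadi [8, Theorem 4.1] studied centered Gaussian regimes $\mathcal N(0,C_k)$ in Gaussian noise with known diagonal covariance $D$. They proved that energies are sufficient for all $D$ in a nonempty open set if and only if, after a coordinate permutation,
$$
C_k=\operatorname{diag}(v_{ki}:i\in I)\oplus C_*, \tag{1}
$$
with $C_*$ independent of $k$. Their proof uses the rational dependence of Gaussian precision matrices on $D$. They list non-Gaussian families, finite mixtures in particular, as a direction for further work. We know of no later extension of their theorem.

### 1.1 Research question and contributions

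The theorem in [8] has three restrictions: the laws are Gaussian, the noise levels fill an open set, and the statistic is the energy vector. This paper asks how far each can be removed.

1. **Arbitrary regime laws (Section 3).** Theorem 3.1 characterizes energy sufficiency for all probability laws on $\mathbb R^r$. The noise may be Gaussian or, for example, symmetric stable of index greater than one. Corollary 3.4 shows that Gaussian scale mixtures obey a stricter condition than (1). Proposition 3.7 treats the energies of vector-valued modes.

2. **The least number of noise levels (Section 4).** For Gaussian regimes, Theorem 4.1 gives a necessary and sufficient condition for a set of noise levels to decide sufficiency at all levels. By Corollary 4.2, two levels never do so when $r\ge2$, and every nonempty open set contains three that do. The same three work for every Gaussian family.

3. **Arbitrary statistics (Section 5).** Theorem 5.1 identifies the minimal sufficient statistic for arbitrary regime laws when the Gaussian noise covariance varies over an open subset of the full positive-definite cone.

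### 1.2 Relation to existing work

At a fixed noise level, minimal sufficiency of the likelihood ratios is classical [2]. Lossless representations for statistical decisions are studied in [7], and the Gaussian criterion for energies is [8, Theorem 3.1]. The requirement that one representation serve a whole family of noise levels comes from [8]. Liu [11] asks a related question in denoising: whether one regularizer can reproduce the posterior mean at several variances.

Our first proof resembles phase retrieval. Jaming [9] recovers a free Schrödinger wave from its modulus at all times. We similarly recover a symmetrized tensor product of two measures from the product of their noisy densities. Symmetrized products also underlie conjugate phase retrieval [6]. The passage from a grid to all noise levels uses the Blaschke condition, as in the standard proof of the Müntz–Szász theorem [13, Chapter 15].

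Section 5 involves points where a planar heat solution vanishes at all times. Agranovsky and Quinto [1] described such sets for compactly supported data. Our data have arbitrary tails but a special product form, and we give a direct argument. The reduction to one dimension uses projections in the manner of Cramér and Wold [5], with the pigeonhole argument on $2r-1$ vectors from real phase retrieval [4].

### 1.3 Organization

Section 2 specifies the model. Sections 3, 4 and 5 prove the three groups of results, each with an example showing its limits. Section 6 discusses the remaining questions, and Section 7 concludes.

## 2. The observation model

### 2.1 Regime laws and sufficiency

The regime $Y\in\{0,\ldots,K-1\}$ has positive priors, and
$$
A\mid Y=k\sim\mu_k,\qquad Z=A+\xi .
$$
The $\mu_k$ are arbitrary Borel probability measures on $\mathbb R^r$. The noise $\xi$ is independent of $(A,Y)$ and its law is known. Write $p_k$ for the density of $Z$ in regime $k$, and put $h_k=p_k/p_0$.

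A *statistic* is a Borel map $T$ from $\mathbb R^r$ to a standard Borel space. It is *sufficient* at a given noise level if $\mathbb P(Y=\cdot\mid Z)$ is almost surely a Borel function of $T(Z)$. That function may depend on the noise level, but $T$ may not. Equivalently, each $h_k$ is almost everywhere a Borel function of $T$.

For the energies $(z_1^2,\ldots,z_r^2)$ and positive continuous densities, sufficiency means that every $h_k$ is *sign-invariant*: changing the sign of any one coordinate leaves it unchanged. We use the same term for measures.

### 2.2 Independently varying noise levels

In Sections 3 and 4 the noise level is a vector $d\in(0,\infty)^r$, and
$$
\mathbb E\,e^{\mathrm i u\cdot\xi}=\exp\Big\{-\sum_{i=1}^r d_i\psi_i(u_i)\Big\}. \tag{2}
$$
Each $\psi_i$ is the characteristic exponent of a symmetric infinitely divisible law and is assumed to be **strictly convex**. The choice $\psi_i(u)=u^2/2$ gives Gaussian noise with covariance $D=\operatorname{diag}(d)$. Other examples are $|u|^a$ with $1<a<2$ (stable), $\sqrt{1+u^2}-1$ (normal inverse Gaussian), and $\log\cosh u$ (hyperbolic secant).

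An *admissible grid* is a product $U_1\times\cdots\times U_r\subset(0,\infty)^r$ with
$$
\sum_{t\in U_i}\min(t,1/t)=\infty\qquad\text{for every }i. \tag{3}
$$
Every nonempty open set contains one. So does the set of vectors $(1/n_1,\ldots,1/n_r)$ with positive integers $n_i$, which arises from averaging repeated Gaussian measurements.

For a nonzero finite positive measure $\rho$, its *noisy density* $p_\rho(z;d)$ is the density of its convolution with the noise law.

**Lemma 2.1 (Regularity and continuation).** *Noisy densities are positive and jointly real-analytic in $(z,d)$. At any one $d$, the noisy density determines the measure. For fixed $z$, an identity $p_{\rho_1}p_{\rho_4}=p_{\rho_2}p_{\rho_3}$ that holds on an admissible grid holds for every $d$.*

*Proof.* Each $\psi_i$ is even and strictly convex, and $\psi_i(0)=0$. Hence $\psi_i(1)>0$ and $\psi_i(u)\ge\psi_i(1)|u|$ for $|u|\ge1$. The inversion integral
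$$
p_\rho(z;d)=(2\pi)^{-r}\int\widehat\rho(u)\,e^{-\mathrm i u\cdot z-\sum_i d_i\psi_i(u_i)}\,du
$$
is therefore holomorphic where $|\operatorname{Im}z_i|<\psi_i(1)\operatorname{Re}d_i$ for all $i$. For real $z$, its modulus is at most $C\prod_i(1+1/\operatorname{Re}d_i)$.

In particular, each one-dimensional noise density is bounded and analytic, hence positive almost everywhere. The density at level $t$ is the convolution square of the density at level $t/2$, so it is positive everywhere. Thus $p_\rho>0$. Since (2) never vanishes, $p_\rho(\cdot;d)$ determines $\widehat\rho$.

For the last assertion, extend the identity one coordinate of $d$ at a time. As a function of that coordinate, the difference $F(t)$ of the two sides is holomorphic in the right half-plane and satisfies $|F(t)|\le C(1+1/\operatorname{Re}t)^2$. Thus $F$ is bounded on $\operatorname{Re}t>1/2$. Also $t^4F(t)$ is bounded on the disc $|t-1|<1$, where $\operatorname{Re}t>|t|^2/2$.

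The zeros $\zeta$ of a nonzero bounded holomorphic function on the unit disc satisfy the Blaschke condition $\sum(1-|\zeta|)<\infty$. If $F\not\equiv0$, this condition in our two domains gives $\sum1/t<\infty$ over the zeros in $(1,\infty)$ and $\sum t<\infty$ over those in $(0,1]$. That contradicts (3). ∎

## 3. Energy sufficiency for arbitrary regime laws

### 3.1 A complete characterization

**Theorem 3.1 (Uniform sufficiency without distributional assumptions).** *For arbitrary regime laws and the noise model (2), the following are equivalent.*

1. *Coordinate energies are sufficient for every $d$ in some admissible grid.*
2. *Coordinate energies are sufficient for every $d\in(0,\infty)^r$.*
3. *There is a partition $\{1,\ldots,r\}=I\sqcup J$, in which either part may be empty, such that*
$$
\mu_k=\nu_k\otimes\mu_*\qquad\text{for all }k, \tag{4}
$$
*where every $\nu_k$ is a sign-invariant law on $\mathbb R^I$ and $\mu_*$ is one law on $\mathbb R^J$.*

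A Gaussian law is sign-invariant exactly when it is centered with diagonal covariance. Theorem 3.1 therefore contains (1) and its extension to nonzero means [8, Corollary 4.3]. For general laws, the coordinates in $I$ need not be independent.

The proof rests on a rigidity property of products of noisy densities.

**Lemma 3.2 (Four noisy densities).** *Let $P_1,\ldots,P_4$ be the noisy densities of nonzero finite positive measures $\rho_1,\ldots,\rho_4$. Suppose that $P_1P_4=P_2P_3$ for all $(z,d)$. Then, for each $i$, at least one of $P_2/P_1$ and $P_3/P_1$ does not depend on $(z_i,d_i)$.*

*Proof.* First let $r=1$. Define the bounded continuous function
$$
B(a,b)=\widehat\rho_1(a)\widehat\rho_4(b)+\widehat\rho_1(b)\widehat\rho_4(a)
-\widehat\rho_2(a)\widehat\rho_3(b)-\widehat\rho_2(b)\widehat\rho_3(a).
$$
Take the Fourier transform of $P_1P_4-P_2P_3$ at frequency $2\eta$, and fold the convolution integral about its midpoint. For every $t>0$ this gives
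$$
\int_0^\infty B(\eta+u,\eta-u)\,e^{-t\Psi_\eta(u)}\,du=0,
\qquad \Psi_\eta(u)=\psi(\eta+u)+\psi(\eta-u).
$$
The function $\Psi_\eta$ is even and strictly convex, so it maps $[0,\infty)$ homeomorphically onto a half-line. Under this map, the finite complex measure $B(\eta+u,\eta-u)e^{-\Psi_\eta(u)}du$ has an image with zero Laplace transform. The measure is therefore zero. By continuity and symmetry, $B\equiv0$.

The equation $B(0,0)=0$ says that the masses satisfy $|\rho_1||\rho_4|=|\rho_2||\rho_3|$. We may thus normalize all four measures to be probabilities. Put $f=\widehat\rho_2-\widehat\rho_1$ and $g=\widehat\rho_3-\widehat\rho_1$. The equation $B(a,0)=0$ gives $\widehat\rho_4=\widehat\rho_1+f+g$. Substituting this into $B$ leaves
$$
f(a)g(b)+f(b)g(a)=0\qquad(a,b\in\mathbb R).
$$
If $f(a)\ne0$ for some $a$, taking $b=a$ gives $g(a)=0$, and then $g\equiv0$. Hence $\rho_2$ or $\rho_3$ is proportional to $\rho_1$. This proves the case $r=1$.

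For general $r$, fix $(z_j,d_j)$ for all $j\ne i$, and let $\kappa_j$ be the $j$th noise density. As a function of $(z_i,d_i)$, each $P_l$ is the one-dimensional noisy density of the $i$th marginal of
$$
\prod_{j\ne i}\kappa_j(z_j-a_j)\,\rho_l(da).
$$
This measure is positive, finite and nonzero, so the case $r=1$ applies. With $\nabla$ denoting the gradient in $(z_i,d_i)$, we obtain
$$
|\nabla(P_2/P_1)|^2\,|\nabla(P_3/P_1)|^2=0
$$
at every $(z,d)$. Both factors are real-analytic on a connected domain, so one vanishes identically. ∎

The lemma first yields a factorization that holds for every family of regimes.

**Proposition 3.3 (The informative factor).** *Let $I$ be the set of indices $i$ for which some $h_k$ depends on $(z_i,d_i)$, and let $J$ be its complement. Then $\mu_k=\nu_k\otimes\mu_*$, where $\nu_k$ is the $I$-marginal of $\mu_k$ and $\mu_*$ is the $J$-marginal of $\mu_0$.*

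*Proof.* Let $q_k$ and $q_*$ be the noisy densities of $\nu_k$ and $\mu_*$. Since $h_k$ does not depend on $z_J$, integrating $p_k=h_kp_0$ over $z_J$ gives $q_k=h_kq_0$. Consequently
$$
p_0\cdot(q_kq_*)=p_k\cdot(q_0q_*).
$$
All four factors are noisy densities on $\mathbb R^r$. For $i\in I$, choose $k$ such that $h_k$ depends on $(z_i,d_i)$. Lemma 3.2 shows that $g=q_0q_*/p_0$ does not depend on $z_i$.

Thus $g$ is independent of $z_I$. Integrating $q_0q_*=gp_0$ over $z_I$ gives $q_*=gq_*$, so $g=1$. It follows that $p_k=h_kq_0q_*=q_kq_*$, and Lemma 2.1 identifies the measures. ∎

*Proof of Theorem 3.1.* Let $s_i$ change the sign of coordinate $i$. Since the noise is sign-invariant, $p_k\circ s_i$ is the noisy density of the reflected law. Energy sufficiency at $d$ is equivalent to
$$
p_0\cdot(p_k\circ s_i)=p_k\cdot(p_0\circ s_i)\qquad\text{for all }z,i,k. \tag{5}
$$
Lemma 2.1 therefore gives 1 ⇒ 2.

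Assume 2, and take the factorization of Proposition 3.3. For $i\in I$, choose $k$ such that $h_k$ depends on $(z_i,d_i)$. By (5) and Lemma 3.2, the ratio $(p_0\circ s_i)/p_0$ does not depend on $z_i$. It equals one at $z_i=0$, so $p_0\circ s_i=p_0$. Equation (5) now gives $p_k\circ s_i=p_k$ for every $k$. Thus every $\nu_k$ is sign-invariant, which proves 3.

Under 3, $h_k$ is the ratio of the noisy densities of $\nu_k$ and $\nu_0$. Both are sign-invariant. This gives 2, and hence 1. ∎

### 3.2 Gaussian scale mixtures

The robust regime laws used in [8] are finite Gaussian scale mixtures. For these, and for Student laws, the shared correlated block allowed in (1) cannot occur unless the laws coincide.

**Corollary 3.4 (Scale mixtures).** *In regime $k$, let $A=m_k+\sqrt{S_k}\,C_k^{1/2}W$. Here $C_k\succ0$, $W$ is standard normal, and $S_k>0$ is independent of $W$. Suppose that some $S_k$ is not almost surely constant. Energies are sufficient on an admissible grid if and only if all the laws coincide, or all $m_k$ vanish and all $C_k$ are diagonal.*

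*Proof.* The characteristic function is $e^{\mathrm i u\cdot m_k}\phi_k(u^\top C_ku)$, where $\phi_k(x)=\mathbb E e^{-xS_k/2}$ is positive and strictly decreasing. It is sign-invariant exactly when $C_k$ is diagonal and $m_k=0$.

It remains to exclude the case in which both parts of the partition in (4) are nonempty. Two coordinates would then be independent in each regime. After centering and scaling them, we would have
$$
\phi_k(a^2+b^2+2\theta_kab)=\phi_k(a^2)\phi_k(b^2)
$$
for some $\theta_k\in(-1,1)$. Replacing $b$ by $-b$ gives $\theta_k=0$. Then $\phi_k(2)=\phi_k(1)^2$, so $e^{-S_k/2}$ has zero variance for every $k$. This contradicts the hypothesis. ∎

### 3.3 A noise family for which the criterion fails

The convexity hypothesis cannot simply be deleted.

**Example 3.5 (Band-limited jumps).** Let $r=1$. Take a positive even density $\varphi$ whose Fourier transform is supported in $[-1,1]$, such as the Fejér density convolved with a Gaussian. Then $\psi=1-\widehat\varphi$ defines symmetric compound Poisson noise.

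Choose nonzero smooth $1$-periodic functions $a$ and $b$ with mean zero, disjoint supports and absolute values below one, with $a$ odd and $b$ even. The Fourier transforms of $\varphi a$ and $\varphi b$ are supported in $|u|\ge2\pi-1$, where $\psi=1$. Thus $\varphi(1+a)$ and $\varphi(1+a+b)$ are probability densities. Take them as the two regime laws.

If $\varphi_d$ is the noisy density of $\varphi$, then
$$
p_0=\varphi_d+e^{-d}\varphi a,\qquad p_1=p_0+e^{-d}\varphi b .
$$
Since $a=0$ wherever $b\ne0$, we have $h_1=1+e^{-d}\varphi b/\varphi_d$, which is even. The energy is therefore sufficient at every level. The laws are distinct and not symmetric, so (4) fails.

### 3.4 Energies of vector-valued modes

A KMD mode can have several coefficients, such as a sine–cosine pair. Under Gaussian noise the criterion extends to their joint energy. We use the carré du champ identity for diffusions [3] in the following form.

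**Lemma 3.6 (Orthogonal gradients).** *Let $\nabla_V$ and $\nabla_V^2$ be the gradient and Laplacian along a subspace $V$. If $p>0$ and the smooth functions $p,gp,hp,ghp$ all solve $\partial_tu=\frac12\nabla_V^2u$, then $\nabla_Vg\cdot\nabla_Vh=0$.*

*Proof.* The function $fp$ solves the equation exactly when $\mathcal Lf=0$, where
$$
\mathcal L=\partial_t-\tfrac12\nabla_V^2-(\nabla_V\log p)\cdot\nabla_V .
$$
The product rule gives $\mathcal L(gh)=g\mathcal Lh+h\mathcal Lg-\nabla_Vg\cdot\nabla_Vh$. ∎

**Proposition 3.7 (Block energies).** *Partition the coordinates into blocks $B$, and let the noise be Gaussian with covariance $\bigoplus_Bd_B\,\mathrm{Id}_B$. The energies $(|Z_B|^2)_B$ are sufficient on a nonempty open set of levels $(d_B)_B$ if and only if (4) holds with $I$ a union of blocks and each $\nu_k$ invariant under all orthogonal maps of each block in $I$.*

*Proof.* The stated structure makes every $h_k$ radial in each block, which gives sufficiency.

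Conversely, sufficiency and analyticity make every $h_k$ radial in each block at all levels. Let $I$ be the union of the blocks $B$ for which some $h_k$ depends on $z_B$. As in Proposition 3.3, $q_k=h_kq_0$. Fix a block $B\subset I$ and an index $k$ for which $h_k$ depends on $z_B$. Let $g$ be either $q_0q_*/p_0$ or $(p_0\circ O)/p_0$, where $O$ is an orthogonal map of $B$.

In both cases $p_0,gp_0,h_kp_0,gh_kp_0$ are noisy densities. Lemma 3.6 gives $\nabla_Bg\cdot\nabla_Bh_k=0$. The vector $\nabla_Bh_k$ is parallel to $z_B$, and by analyticity it is nonzero on a dense set. Hence $z_B\cdot\nabla_Bg=0$ everywhere, and $g$ equals its value at $z_B=0$.

The first choice of $g$ gives the factorization, as in Proposition 3.3. The second gives $p_0\circ O=p_0$. Since all the likelihood ratios are radial, every regime law is then invariant under $O$. ∎

## 4. The noise levels needed for Gaussian regimes

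### 4.1 A complete characterization of determining sets

Let $r\ge2$, let the noise be $\mathcal N(0,D)$ with $D=\operatorname{diag}(d)$, and let $\mu_k=\mathcal N(m_k,C_k)$ with $C_k\succ0$. Since $\log h_k$ is quadratic, energies are sufficient at $d$ exactly when, for all $k$,
$$
(C_0+D)^{-1}-(C_k+D)^{-1}\ \text{is diagonal},\qquad
(C_k+D)^{-1}m_k=(C_0+D)^{-1}m_0 . \tag{6}
$$
This is [8, Theorem 3.1].

Call $\mathcal U\subset(0,\infty)^r$ *determining* if, for every Gaussian family, energy sufficiency on $\mathcal U$ implies energy sufficiency at every $d$. A *pair relation* of $\mathcal U$ is a nonzero real polynomial
$$
f(x,y)=\alpha xy+\beta x+\gamma y+\delta
$$
for which there are indices $i\ne j$ with $f(d_i,d_j)=0$ for all $d\in\mathcal U$.

**Theorem 4.1 (Determining sets).** *The following are equivalent.*

1. *$\mathcal U$ is determining.*
2. *The defining implication holds for all families of two centered Gaussian regimes.*
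3. *No pair relation of $\mathcal U$ has a zero in $(-\infty,0)^2$.*
4. *In every pair relation, the numbers $\alpha,-\beta,-\gamma,\delta$ are all nonnegative or all nonpositive.*

*Proof.* The implication 1 ⇒ 2 is immediate.

**3 ⇔ 4.** We have $f(-x,-y)=\alpha xy-\beta x-\gamma y+\delta$, so 4 implies 3. Under 3, this function has constant sign for $x,y>0$. Its four coefficients are the limits of $f(-x,-y)/[(1+x)(1+y)]$ as each of $x,y$ tends to $0$ or $\infty$. This gives 4.

**2 ⇒ 4.** We construct a counterexample from any pair relation $f$ that violates 4. For $C=\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)\succ0$ with $b>0$,
$$
-\frac1{[(C+\operatorname{diag}(x,y))^{-1}]_{12}}=n_1xy+n_2x+n_3y+n_4,
\qquad n=\frac1b\,(1,\,c,\,a,\,ac-b^2). \tag{7}
$$
Put $Q(n)=n_2n_3-n_1n_4$. Every $n\in(0,\infty)^4$ with $Q(n)=1$ arises in this way. Indeed, take $b=1/n_1$, $c=n_2/n_1$ and $a=n_3/n_1$, so that $ac-b^2=n_4/n_1>0$.

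The set $\Omega=\{n\in(0,\infty)^4:Q(n)>0\}$ is a half-space in logarithmic coordinates, hence connected. Its closure contains the four coordinate unit vectors. Since $f$ violates 4, the linear form
$$
\ell(n)=-\delta n_1+\gamma n_2+\beta n_3-\alpha n_4
$$
takes both signs on $\Omega$. Choose $n\in\Omega$ with $\ell(n)=0$, and put $w=(\alpha,\beta,\gamma,\delta)$. For small $\epsilon>0$, both vectors $n\pm\epsilon w$ are positive and
$$
Q(n\pm\epsilon w)=Q(n)+\epsilon^2Q(w)=:\tau^2>0,\qquad \tau>0 .
$$
The vectors $(n\pm\epsilon w)/\tau$ thus define two covariances whose polynomials (7) differ by $2\epsilon f/\tau$. Place them on coordinates $i,j$ and complete each by an identity block. By (6), energies are sufficient exactly where $f(d_i,d_j)=0$. This holds on $\mathcal U$ but not everywhere, so 2 fails.

**4 ⇒ 1.** By (6), it is enough to treat regimes $0$ and $1$. Each coordinate $d_i$ takes at least two values on $\mathcal U$. Otherwise some $(x-a)(y+1)$ would be a pair relation vanishing at $(-1,-1)$. Put
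$$
\Delta=C_1-C_0,\qquad
\Lambda_d=(C_0+D)^{-1}-(C_1+D)^{-1}=(C_0+D)^{-1}\Delta(C_1+D)^{-1}.
$$
Assume that (6) holds on $\mathcal U$.

*Step 1: reduction to an invertible contrast.* For $d\in\mathcal U$, let $I_d$ index the nonzero entries of the diagonal matrix $\Lambda_d$. Then $|I_d|=\operatorname{rank}\Delta$, and
$$
C_0e_i+d_ie_i\in\operatorname{ran}\Delta\qquad(i\in I_d). \tag{8}
$$
Let $I=\bigcup_{d\in\mathcal U}I_d$. For each $i\in I$, choose a value $d_i^*>0$ satisfying (8), and set $d_i^*=1$ elsewhere. The columns of $C_0+\operatorname{diag}(d^*)$ indexed by $I$ are linearly independent and lie in $\operatorname{ran}\Delta$. Hence $|I|\le\operatorname{rank}\Delta$, and $I_d=I$ for every $d\in\mathcal U$.

Subtracting (8) at two values of $d_i$ gives $e_i\in\operatorname{ran}\Delta$ for $i\in I$. Therefore $\operatorname{ran}\Delta=\mathbb R^I$, and (8) shows that $C_0$ preserves $\mathbb R^I$. Both covariances are thus block diagonal for $I$ and its complement. They agree on the complement, and $\Delta$ is invertible on $\mathbb R^I$. In Steps 2 and 3 we restrict all matrices to $I$.

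*Step 2: sign constraints.* Set
$$
S=\Delta^{-1},\qquad M=SC_0,\qquad G=C_1SC_0=C_0+C_0SC_0=C_0SC_1 .
$$
The matrices $S$ and $G$ are symmetric, and $SC_1=M+\mathrm{Id}$. For $d\in\mathcal U$, the matrix $\Lambda_d^{-1}=(C_1+D)S(C_0+D)$ is diagonal. Its off-diagonal entries give
$$
S_{ij}d_id_j+M_{ij}d_i+M_{ji}d_j+G_{ij}=0\qquad(i\ne j).
$$
By condition 4, for each $i\ne j$,
$$
S_{ij},\ -M_{ij},\ -M_{ji},\ G_{ij}\quad\text{are all nonnegative or all nonpositive.} \tag{9}
$$

*Step 3: equality in Cauchy–Schwarz.* Fix $i$. Put $u=Se_i$ and $v=SC_1e_i$, so that $C_0u=M^\top e_i$ and $C_0v=Ge_i$. Write $s=S_{ii}$, $m=M_{ii}$ and $g=G_{ii}$. With sums over $j\ne i$, (9) gives
$$
\begin{aligned}
0<u^\top C_0u&=sm+\textstyle\sum S_{ij}M_{ij}&&\le sm,\\
0<v^\top C_0v&=(m+1)g+\textstyle\sum M_{ji}G_{ij}&&\le(m+1)g,\\
u^\top C_0v&=sg+\textstyle\sum S_{ij}G_{ij}&&\ge sg,\\
v^\top C_0u&=m(m+1)+\textstyle\sum M_{ji}M_{ij}&&\ge m(m+1).
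\end{aligned}
$$
Also $0<u^\top C_1u=u^\top C_0u+s\le s(m+1)$. Thus $s,m,m+1,g$ are nonzero and have the same sign. The lower bounds in the last two lines are therefore positive, and
$$
(u^\top C_0v)^2\ge sg\,m(m+1)\ge(u^\top C_0u)(v^\top C_0v).
$$
Since $C_0\succ0$, the Cauchy–Schwarz inequality forces $v$ to be a multiple of $u$. That is, $C_1e_i$ is a multiple of $e_i$. As $i$ was arbitrary, $C_1$ is diagonal on $I$. So is $C_0$, because $(C_0+D)^{-1}=\Lambda_d+(C_1+D)^{-1}$. The first condition in (6) now holds for every $d$.

*Step 4: the means.* Outside $I$ the covariances agree, so (6) forces the means to agree there. For $i\in I$, the condition on the means reads
$$
m_{1i}\big((C_0)_{ii}+d_i\big)=m_{0i}\big((C_1)_{ii}+d_i\big).
$$
This equation is affine in $d_i$ and holds at two values, so it holds at all values. ∎

### 4.2 Three levels in every dimension

**Corollary 4.2 (Smallest determining sets).** *Let $r\ge2$.*

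1. *No set of at most two noise levels is determining.*
2. *For any $c_1,\ldots,c_r>0$, any three distinct points on the curve*
$$
d_i(t)=c_i\Big(1+\frac1{i+t}\Big),\qquad i=1,\ldots,r,\quad t\ge0, \tag{10}
$$
*form a determining set. In particular, every nonempty open set contains a determining triple.*
3. *Lebesgue-almost every quadruple of noise levels is determining.*

*Proof.* The space spanned by $xy,x,y,1$ has dimension four. Some nonzero element therefore vanishes at any two given points and at $(-1,-1)$. This proves 1.

For 2, positive rescaling of the coordinates preserves condition 3 of Theorem 4.1, so take $c_i=1$. For $i<j$ and $n=j-i$, the points $(x,y)=(d_i(t),d_j(t))$ satisfy $x-y=n(x-1)(y-1)$, that is,
$$
nxy-(n+1)x-(n-1)y+n=0 .
$$
This relation satisfies condition 4.

The three points $(x_l,y_l)$ have distinct first coordinates and distinct second coordinates. The polynomial $(x-x_2)(y-y_3)$ vanishes at the second and third points but not the first, and similarly for the others. The three evaluations are thus linearly independent, so the displayed relation is the only one for this pair, up to scale. Theorem 4.1 applies. To place the triple in a given open set, choose the $c_i$ so that $d(0)$ lies in it, and take three small values of $t$.

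For 3, the determinant with rows $(x_ly_l,x_l,y_l,1)$, $l=1,\ldots,4$, is a polynomial that is nonzero at the corners of an axis-parallel rectangle. Almost every quadruple therefore has no pair relation. ∎

The position of the levels matters. A scalar sweep $\{td^0:t>0\}$ is never determining, because its pair relation $d_j^0x-d_i^0y$ has zeros in the negative quadrant. This accounts for the isotropic-noise example in [8].

### 4.3 A determining set that fails for non-Gaussian laws

**Example 4.3 (Varying one sensor at a time).** Let $r=2$ and $\mathcal U=\{d_1=1\}\cup\{d_2=1\}$. Its pair relations are the multiples of $(x-1)(y-1)$, so it is determining for Gaussian regimes.

Let $w_0$ be counting measure on $\{(0,1),(\pm1,0),(\pm1,2)\}$, and let $w_1=w_0*(\delta_{(1,0)}+\delta_{(-1,0)})$. Take $\mu_k(da)$ proportional to $e^{|a|^2/2}w_k(da)$. Up to a factor independent of $z$,
$$
p_k(z;d)=e^{-\sum_iz_i^2/(2d_i)}\int\exp\Big\{\sum_i\Big[\frac{a_iz_i}{d_i}+\frac{a_i^2}2\Big(1-\frac1{d_i}\Big)\Big]\Big\}\,w_k(da).
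$$
When $d_1=1$, the ratio $h_1$ is proportional to $\cosh z_1$. When $d_2=1$, each $p_k$ is $e^{z_2}$ times a sign-invariant function. Energies are therefore sufficient on $\mathcal U$.

However, the laws differ, and the support of $\mu_0$ is neither a product set nor sign-invariant. By Theorem 3.1, sufficiency fails at some other level. The grid in that theorem thus cannot be replaced by an arbitrary determining set.

## 5. Correlated noise and arbitrary statistics

### 5.1 The minimal sufficient statistic

We return to arbitrary regime laws and let $\xi\sim\mathcal N(0,D)$ with a general $D\succ0$. The densities $p_k(z;D)$ are positive, and Fourier inversion shows that they are jointly real-analytic.

If all the $\mu_k$ are invariant under one point reflection $z\mapsto2c-z$, put
$$
T_*(z)=(z-c)(z-c)^\top .
$$
Otherwise put $T_*(z)=z$. The center $c$ is unique when it exists, since no probability measure is invariant under a nonzero translation.

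**Theorem 5.1 (All fixed sufficient statistics).** *Let $r\ge1$, and suppose the regime laws are not all equal. Let $\mathcal U$ be a nonempty open subset of the positive-definite cone. A statistic $T$ is sufficient for every $D\in\mathcal U$ if and only if $T_*$ is almost everywhere a Borel function of $T$.*

The fibers of $T_*$ have at most two points. For $r\ge2$, energies in any basis are therefore insufficient, which extends [8, Corollary 4.2] to arbitrary laws. The quadratic-span bound [8, Theorem 4.4] concerns Gaussian regimes and decoders that are linear in their features. Theorem 5.1 gives the corresponding restriction for all regime laws and all decoders.

### 5.2 Indistinguishable points on the line

The one-dimensional step examines the likelihood ratio at very large noise. Since the laws may have no moments, we extract a limit from the three-lines theorem.

**Lemma 5.2 (Equal likelihood ratios at all variances).** *Let $\mu_0\ne\mu_1$ be probability laws on $\mathbb R$, and let $h(z,t)=p_1(z,t)/p_0(z,t)$ at noise variance $t$. There is a countable set $E\subset\mathbb R$ such that, whenever $h(x,t)=h(y,t)$ for all $t>0$, either $x-y\in E$ or $x+y\in E$.*

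*Proof.* For $z\in\mathbb C$ and $\operatorname{Re}t>0$, write
$$
p_k(z,t)=(2\pi t)^{-1/2}L_k(z,t),\qquad L_k(z,t)=\int e^{-(z-a)^2/(2t)}\mu_k(da).
$$
These functions are holomorphic. For real $z$ we have $|L_k|\le1$, and dominated convergence gives $L_k(z,t)\to1$ as $|t|\to\infty$ in the half-plane. Moreover,
$$
|\partial_zL_k(0,t)|\le\sup_a\frac{|a|}{|t|}\,e^{-a^2\operatorname{Re}t/(2|t|^2)}\le(\operatorname{Re}t)^{-1/2}. \tag{11}
$$
With Cauchy's estimate in $t$, these facts show that
$$
w(t)=\big(\partial_th(0,t),\ \partial_zh(0,t)\big)
$$
is bounded and holomorphic on some half-plane $\operatorname{Re}t>\sigma_0$.

A holomorphic solution of $\partial_tU=\frac12\partial_z^2U$ that is entire in $z$ has the Taylor expansion
$$
U(z,t)=\sum_{j\ge0}2^j\Big[\frac{z^{2j}}{(2j)!}\,\partial_t^jU(0,t)+\frac{z^{2j+1}}{(2j+1)!}\,\partial_t^j\partial_zU(0,t)\Big]. \tag{12}
$$
If $w\equiv0$, then $h(0,t)$ equals its limit $1$. Both $p_1-p_0$ and its $z$-derivative would vanish at $z=0$, and (12) would give $\mu_1=\mu_0$. Hence $w\not\equiv0$.

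*A limit of $w$.* Put $m(\sigma)=\sup_{\operatorname{Re}t=\sigma}|w(t)|$, which is positive by the identity theorem. By Hadamard's three-lines theorem, $\log m$ is convex. It is bounded above, so its slope increases to a limit $-\lambda$ with $0\le\lambda<\infty$. Thus $m(n+\sigma)/m(n)\to e^{-\lambda\sigma}$ locally uniformly in $\sigma$ as $n\to\infty$.

Choose $t_n$ with $\operatorname{Re}t_n=n$ and $|w(t_n)|\ge m(n)/2$. By Montel's theorem, a subsequence of $w(t_n+\tau)/m(n)$ converges locally uniformly in $\tau\in\mathbb C$. The limit is entire, nonzero at $0$, and bounded in norm by $e^{-\lambda\operatorname{Re}\tau}$. Liouville's theorem gives, along this subsequence,
$$
w(t_n+\tau)/m(n)\longrightarrow(\alpha,\beta)\,e^{-\lambda\tau},\qquad(\alpha,\beta)\in\mathbb C^2\setminus\{0\}. \tag{13}
$$

*A limit of the likelihood ratio.* Define the heat solutions
$$
U_n(z,\tau)=\frac{p_1(z,t_n+\tau)-h(0,t_n)\,p_0(z,t_n+\tau)}{m(n)\,p_0(0,t_n)} .
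$$
The ratio $R_n(\tau)=p_0(0,t_n+\tau)/p_0(0,t_n)$ tends to one uniformly on $|\tau|\le1$. By (11) and (13), uniformly on this disc,
$$
U_n(0,\tau)=R_n(\tau)\,\frac{h(0,t_n+\tau)-h(0,t_n)}{m(n)}\longrightarrow\alpha\int_0^\tau e^{-\lambda v}\,dv,
$$
$$
\partial_zU_n(0,\tau)=R_n(\tau)\,\frac{\partial_zh(0,t_n+\tau)}{m(n)}+\frac{\partial_zL_0}{L_0}(0,t_n+\tau)\,U_n(0,\tau)\longrightarrow\beta e^{-\lambda\tau}.
$$
The $j$th derivatives of these functions at $\tau=0$ converge and are bounded by $Cj!$. Since $\sum_j2^jj!\,|z|^{2j}/(2j)!<\infty$, we may pass to the limit in (12). With $\omega=\sqrt{2\lambda}$, we obtain $U_n(z,0)\to H(z)$, where
$$
H(z)=\begin{cases}
2\alpha\,\dfrac{1-\cos\omega z}{\omega^2}+\beta\,\dfrac{\sin\omega z}{\omega},&\omega>0,\\[2mm]
\alpha z^2+\beta z,&\omega=0 .
\end{cases}
$$
The construction of $H$ involves only the two laws.

*Conclusion.* Suppose $h(x,t)=h(y,t)$ for all $t>0$. The identity $p_1(x,t)p_0(y,t)=p_1(y,t)p_0(x,t)$ extends to the half-plane and gives
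$$
U_n(x,0)\,L_0(y,t_n)=U_n(y,0)\,L_0(x,t_n).
$$
In the limit, $H(x)=H(y)$. The real or the imaginary part of $H$ is a nonconstant real function of the same form. It is either a polynomial of degree one or two, or a sinusoid plus a constant. In each case, equality of its values at $x$ and $y$ places $x-y$ or $x+y$ in a fixed countable set. ∎

### 5.3 From projections to the full observation

*Proof of Theorem 5.1.* In the symmetric case, every $h_k$ is invariant under $z\mapsto2c-z$. Thus $T_*$ is sufficient in both cases, which proves one implication.

For the converse, label the regimes so that $\mu_0\ne\mu_1$. Write $x\sim y$ if $h_k(x;D)=h_k(y;D)$ for all $k$ and all $D\succ0$.

*Step 1: countably many candidate maps.* The set where $\widehat\mu_0\ne\widehat\mu_1$ is open and nonempty. We can therefore choose $2r-1$ unit vectors $u$, any $r$ of them linearly independent, such that the law of each $u\cdot A$ differs between the two regimes.

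For such a $u$, take $D=tuu^\top+R(\mathrm{Id}-uu^\top)$ and let $R\to\infty$. The Gaussian normalizing constants cancel in $h_1$. By dominated convergence, $h_1(z;D)$ tends to the likelihood ratio of the projected laws at $(u\cdot z,t)$. Lemma 5.2 supplies a countable set $E_u$ such that $x\sim y$ implies
$$
u\cdot(x-y)\in E_u\quad\text{or}\quad u\cdot(x+y)\in E_u .
$$
One alternative holds for at least $r$ of the vectors. Hence $x-y$ or $x+y$ lies in a fixed countable subset of $\mathbb R^r$. There is thus a countable family $\mathcal S$ of maps $s(z)=\pm z+b$ such that $x\sim y$ implies $y=s(x)$ for some $s\in\mathcal S$.

*Step 2: only common symmetries survive.* For $s\in\mathcal S$, the set $N_s=\{x:x\sim s(x)\}$ is a common zero set of real-analytic functions. It is therefore a closed null set or all of $\mathbb R^r$. Suppose the latter, and put $g=(p_0\circ s)/p_0$. Then
$$
p_0,\qquad gp_0=p_0\circ s,\qquad h_1p_0=p_1,\qquad gh_1p_0=p_1\circ s
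$$
are noisy densities of fixed laws. Along $D+tvv^\top$, with $|v|=1$, they solve $\partial_tu=\frac12\partial_v^2u$. Lemma 3.6 gives
$$
(v\cdot\nabla g)(v\cdot\nabla h_1)=0\qquad\text{for all }z,v\in\mathbb R^r .
$$
At fixed $D$, both factors are analytic in $(z,v)$. The second is not identically zero, since $p_1$ and $p_0$ are distinct probability densities. Hence $g$ is constant in $z$, and integration gives $g=1$. Since $h_k\circ s=h_k$, every $\mu_k$ is invariant under $s$. So $s$ is the identity or the reflection about the common center.

Let $N$ be the union of those $N_s$ that are null. We have shown that $x\notin N$ and $x\sim y$ imply $T_*(x)=T_*(y)$.

*Step 3: measurability.* Take a countable dense set of covariances $D_n\in\mathcal U$. If $T$ is sufficient on $\mathcal U$, there is a Borel set $X\subset\mathbb R^r\setminus N$ of full measure on which every $h_k(\cdot;D_n)$ is a function of $T$. For $x,y\in X$ with $T(x)=T(y)$, continuity and analyticity in $D$ give $x\sim y$. Hence $T_*(x)=T_*(y)$.

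For a Borel set $B$, the images $T(X\cap T_*^{-1}B)$ and $T(X\setminus T_*^{-1}B)$ are therefore disjoint analytic sets. By Lusin's theorem, disjoint analytic subsets of a standard Borel space are separated by a Borel set [10, Theorem 14.7]. Thus $T_*$ is $\sigma(T)$-measurable on $X$, and so it is a Borel function of $T$ there. ∎

Correlated noise variation is needed for this conclusion. Consider the binary family of [8], with centered Gaussian regimes of covariances $\left(\begin{smallmatrix}1&\pm\rho\\\pm\rho&1\end{smallmatrix}\right)$. Under every diagonal noise covariance, its log likelihood ratio is a multiple of $z_1z_2$. That single product is then sufficient.

## 6. Discussion

### 6.1 Interpretation

For Gaussian regimes, sign invariance and coordinate independence are the same condition once the means vanish. Theorem 3.1 separates them. The informative coordinates must be jointly sign-invariant and independent of the remaining ones, but their magnitudes may depend on each other in any way. A common random scale destroys independence between the two groups, which explains Corollary 3.4.

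In Section 4, the equations are indexed by pairs of coordinates and each has four coefficients. This makes the number of required noise levels independent of the dimension. Positive definiteness then lowers the number from four to three.

### 6.2 Scope and open questions

The results concern exact sufficiency for known laws. They give no lower bound on the log-loss gap when the criteria fail. The three-level result is proved only for Gaussian regimes, and we do not know whether any finite set of levels decides sufficiency for all laws. Example 3.5 shows that Theorem 3.1 needs some hypothesis on the noise, but strict convexity may not be the weakest one.

## 7. Conclusion

Coordinate energies preserve the regime posterior across independently varying noise levels exactly when the regime laws split into a sign-invariant factor and a shared factor. No assumption on those laws is required. For Gaussian regimes in dimension at least two, three suitably placed noise levels decide the question, and two cannot. When a Gaussian noise covariance varies freely and the regime laws differ, a fixed representation can discard at most one global sign.
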